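# Model Reprogramming at the Global Optimum: An Exact Law from Source Risk to Target Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Model Reprogramming (MR) adapts a frozen source model to a new task by training only an input transformation and an output mapping. Better source models are observed to give better target models. The existing Neural Tangent Kernel (NTK) explanation assumes that the reprogrammed model is a kernel regressor. In this paper, we solve the non-convex MR problem for a kernel source model and a visual prompt with $D\to\infty$ pixels. The source task is drawn from the Gaussian prior of the kernel, and the source images have isotropic frames. The image contents, the target task and the polynomial source sample size are arbitrary. We prove that the globally optimal target model is a kernel ridge regressor, and we determine its kernel, in which the source risk appears as a ridge. This kernel is the least favorable member of an explicit family that contains the NTK. It follows that improving the source never hurts any target task, with two-sided bounds on the loss due to source error. The NTK prediction is exact for $o(D^3)$ source samples. From $D^3$ samples on it can be strictly optimistic, and we characterize when this happens.

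## 1 Introduction

Training a large model for every new task is rarely affordable. Model Reprogramming (MR) (Elsayed et al., 2019; Chen, 2024) reuses one frozen source model $f_S$. It forms a target model $f_T=b\circ f_S\circ a$ from a trainable input transformation $a$ and output mapping $b$. In a Visual Prompt (VP), $a$ surrounds the target input with a trainable frame. The method works across very different tasks, and stronger source models tend to give stronger target models (Tsao et al., 2024).

Chung et al. (2025) set out to explain this when $f_S$ is a kernel ridge regressor. They assume that $f_T$ is the ridge regressor of its own NTK, and they bound the spectrum of that NTK through the smallest eigenvalue of the source kernel matrix $K_S$. Two questions remain.

First, is the reprogrammed model a kernel regressor at all? Large width makes a network linear in its weights, but MR trains its input.

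Second, how does the target risk depend on the source? Their lower bounds rest on two assumptions that they leave open. The bounds also contain either $\lambda_{\min}[Y_SY_S^\top]$, which vanishes when source samples outnumber classes, or the smallest NTK eigenvalue of $a$, which vanishes for a VP.

We answer both questions for a VP with $D$ pixels, under the data model of Assumption 1. On a target dataset $(X_T,Y_T)$ of size $N_T$, with weight decay $\tau$ on the output mapping, the global optimum of MR is asymptotically

$$f_T(\cdot)=\Theta(\cdot,X_T)[\Theta(X_T,X_T)+N_T\tau I]^{-1}Y_T,\tag{1}$$

$$\Theta=\sum_{j\ge1}w_j\,K_j(\cdot,X_S)\Big[K_j(X_S,X_S)+\tfrac{D^j}{j!}\operatorname{diag}(R_1,\dots,R_{N_S})\Big]^{-1}K_j(X_S,\cdot).$$

Here $K_j$ is the part of the source kernel of degree $j$ in the frame, and $R_i$ is the test risk of the source at its $i$-th sample. The weights $w_j$ solve a finite-dimensional variational problem.

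Our contributions are the following. (1) We determine the optimal target risk, and the optimal predictor at every test input, without linearizing the model (Theorem 2). (2) We determine exactly when the NTK prediction is correct (Corollary 1). (3) We prove that source effectiveness controls target performance, even when the target labels are unrelated to the source task (Corollary 2). The main step is a universality theorem: as a function of the prompt, the trained source has the same maximum as a spherical spin glass (Theorem 1).

## 2 Preliminaries and Related Works

**Model Reprogramming.** A source input $z=(x,p)$ consists of a content $x\in\mathcal X$ and a frame $p$ on the unit sphere $\mathbb S\subset\mathbb R^D$. A target task is a probability measure $\mu$ on $\mathcal X$ with a label function $h$, where $\|h\|_{L^2(\mu)}\le1$. The measure may be a population or an empirical distribution. We study

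$$\min_{b\in\mathbb R,\ p\in\mathbb S}\ \mathcal L(b,p)=\|f_T-h\|_{L^2(\mu)}^2+\tau b^2,\qquad f_T(x)=\frac{b}{\sqrt D}\,f_S(x,p),\tag{2}$$

with fixed $\tau>0$. The factor $D^{-1/2}$ keeps the NTK (Jacot et al., 2018) of $f_T$ of order one.

Yang et al. (2021) bound the target risk by the source risk plus an alignment term. Englert and Lazić (2022) reprogram random two-layer networks for Bernoulli and Gaussian tasks, and show that training can make this fail. Ye et al. (2026) give estimation bounds, a decomposition of the approximation error and source-dependent upper bounds on it. Hsu and Lai (2026) prove universal approximation by prompting random transformers. None of these works computes the optimal risk from the source and target data.

**Kernel Regression in High Dimension.** Let $n_j\sim D^j/j!$ be the dimension of the space of spherical harmonics of degree $j$. Let $Q_j$ be the corresponding Gegenbauer polynomial, with $Q_j(1)=1$. A continuous kernel that is invariant under joint rotations of the frames has an expansion of Schoenberg (1942) type,

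$$k\big((x,p),(x',p')\big)=\sum_{j\ge0}K_j(x,x')\,Q_j(\langle p,p'\rangle),\tag{3}$$

where each $K_j$ is a positive semi-definite kernel on $\mathcal X$.

Learning curves with an effective ridge go back to Sollich (1999). Rigorous versions at polynomial sample sizes are due to Ghorbani et al. (2021), Xiao et al. (2022) and Misiakiewicz and Saeed (2024), and Proposition 1 belongs to this line. Those results describe a typical input, whereas MR selects an extreme one. To reach it we use Lindeberg's replacement method, as Carmona and Hu (2006) did for spin glasses and Hu and Lu (2023) for random features.

**Spherical Spin Glasses.** We use the zero-temperature Crisanti–Sommers formula.

**Fact 1** (Chen and Sen, 2017; Jagannath and Tobasco, 2017). *Let $\xi(t)=\sum_{j=1}^{\ell}\gamma_j^2t^j$, and let $H$ be the centered Gaussian field on $\mathbb S$ with covariance $\xi(\langle p,p'\rangle)$. Then*

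$$\mathsf G(\gamma):=\lim_{D\to\infty}\frac{\mathbb E\max H}{\sqrt D}=\frac12\inf_\zeta\Big\{\gamma_1^2\zeta(0)+\int_0^1\Big(\xi''\zeta+\frac1\zeta\Big)\Big\},$$

*where $\zeta$ ranges over the continuous, positive, nonincreasing, concave functions on $[0,1]$. Moreover, $\mathsf G(\gamma)^2=\xi'(1)$ if and only if $\xi''(1)\le\xi'(1)$.*

The cited papers write the linear term as a deterministic external field, which is equivalent by rotation invariance. To each $\zeta$ we attach the weights

$$w_1=\zeta(0)\int_0^1\frac1\zeta,\qquad w_j=j(j-1)\int_0^1t^{j-2}\zeta(t)\,dt\int_0^1\frac1\zeta\quad(2\le j\le\ell).$$

A constant $\zeta$ gives $w=(1,2,\dots,\ell)$. Since $(1-t)\zeta(0)\le\zeta(t)\le\zeta(0)$, we always have $1\le w_1\le w_j\le jw_1$. In particular, any $w$ with $w_1>\ell$ dominates $(1,2,\dots,\ell)$.

**Definition 1 (Admissible Weights).** $\mathcal W\subset[1,\ell^2]^\ell$ is the closure of the set of these weight vectors with $w_1\le\ell$.

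Optimizing over scalar multiples of $\zeta$ in Fact 1 gives

$$\mathsf G(\gamma)^2=\min_{w\in\mathcal W}\sum_{j=1}^\ell w_j\gamma_j^2.\tag{4}$$

## 3 Theoretical Framework

**Assumption 1.** Fix an integer $\ell\ge1$ and constants $L,\sigma>0$ and $\alpha\in(0,1]$.

1. The kernel has the form (3). Its feature map $\phi$ is measurable with values in a separable Hilbert space, and satisfies $\|\phi\|\le1$ and $\|\phi(x,p)-\phi(x,p')\|\le L\|p-p'\|^\alpha$.
2. There are $N_S\le D^\ell$ source inputs $z_i=(x_i,p_i)$. The contents $X_S=(x_i)$ are arbitrary and fixed. The frames $p_i$ are independent and uniform on $\mathbb S$.
3. The source labels are $y_i=f_*(z_i)+\sqrt\sigma\,\varepsilon_i$. Here $f_*$ is a centered Gaussian process with covariance $k$, the $\varepsilon_i$ are standard normal, and these are independent of each other and of the frames.
4. The source model is $f_S=k(\cdot,Z_S)[K_S+\sigma I]^{-1}Y_S$, where $Z_S=(z_i)$ and $K_S=k(Z_S,Z_S)$.

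Item 1 covers the Gaussian and Laplace kernels. After rescaling, it also covers the NTK of a fully connected ReLU network of any fixed depth on bounded contents, with $\alpha=1/2$.

All limits are taken as $D\to\infty$. They are uniform over the kernel, the content space, the source contents and the target task, all of which may vary with $D$. For a random quantity, $o(1)$ means that every moment tends to zero.

### 3.1 What the Source Model Has Learned

**Definition 2 (Source Risk and Learned Kernels).** Let $f_S^{-i}$ be the source model trained without sample $i$. Put $R_i=\mathbb E(y_i-f_S^{-i}(z_i))^2\in[\sigma,\sigma+1]$. For $j\ge1$, define

$$\bar K_j(x,x')=K_j(x,X_S)\big[K_j(X_S,X_S)+n_j\operatorname{diag}(R_i)\big]^{-1}K_j(X_S,x'),\qquad\Theta_w=\sum_{j=1}^\ell w_j\bar K_j.$$

Note that $0\preceq\bar K_j\preceq K_j$ and

$$\bar K_j(x,x)\le N_S/(\sigma n_j).\tag{5}$$

**Proposition 1.** *Suppose Assumption 1 holds. Let $f_{S,j}(x,\cdot)$ be the harmonic component of degree $j$ of $f_S(x,\cdot)$, and let $p$ be an independent uniform frame. For each fixed $j\ge1$, uniformly in $x,x'$,*

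$$\mathbb E\,f_{S,j}(x,p)f_{S,j}(x',p)=\bar K_j(x,x')+o(1).$$

The proof is in Appendix A.3. The proposition has two consequences. Since $f_S$ is the posterior mean of $f_*$, its error in degree $j$ has covariance $K_j-\bar K_j+o(1)$. Since harmonics of degree $j$ have Laplace eigenvalue $j(j+D-2)$, that degree contributes $j\bar K_j+o(1)$ to the mean NTK of $f_T$ at $b=1$ and a random prompt. We therefore write

$$\Theta_{\rm NTK}=\sum_{j=1}^\ell j\bar K_j.$$

### 3.2 What a Prompt Can Extract

For a signed measure $\rho$ on $\mathcal X$, put

$$F_\rho(p)=\frac1{\sqrt D}\int f_S(x,p)\,d\rho(x),\qquad\gamma_j(\rho)^2=\iint\bar K_j\,d\rho\,d\rho.$$

**Theorem 1 (Largest Correlation).** *Suppose Assumption 1 holds. Uniformly over deterministic $\rho$ of total variation at most one,*

$$\max_{p\in\mathbb S}F_\rho(p)^2=\min_{w\in\mathcal W}\sum_{j=1}^\ell w_j\gamma_j(\rho)^2+o(1).$$

*The same holds if any set of harmonic degrees is deleted from both sides.*

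The proof is in Appendix A.4. Given the source inputs, $F_\rho$ is Gaussian, but its covariance need not be uniformly close to an isotropic one. This can fail near the training frames, or when $N_S\asymp D$. Fact 1 therefore does not apply directly. We replace the source samples by more symmetric ones and control the accumulated error.

### 3.3 The Optimal Target Model

Regard $\Theta_w$ as an integral operator on $L^2(\mu)$. Kernel ridge regression with kernel $\Theta_w$ and ridge $\tau$ has optimal value and predictor

$$V(w)=\tau\langle h,(\Theta_w+\tau)^{-1}h\rangle,\qquad f_w(x)=\big\langle\Theta_w(x,\cdot),(\Theta_w+\tau)^{-1}h\big\rangle.$$

**Theorem 2 (Exact Solution of MR).** *Suppose Assumption 1 holds. Let $w^*$ maximize $V$ over $\mathcal W$, and put $V^*=V(w^*)$. Then*

$$\min_{b,p}\mathcal L(b,p)=V^*+o(1).$$

*For any measurable choice of global minimizer, the target model satisfies*

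$$\sup_{x\in\mathcal X}\ \mathbb E\,|f_T(x)-f_{w^*}(x)|^2\to0.$$

The proof is in Appendix A.5.

**Summary and Remark.** When $\mu$ is the empirical distribution of a target dataset, Theorem 2 is Eq. (1). It holds at unseen inputs too, so it determines the test risk as well as the empirical risk. The variational problem is a *maximum*: among the admissible kernels, MR behaves like the one worst suited to the target task.

## 4 Relation between the Target Model, the NTK, and the Source Model

### 4.1 Validity of the NTK Prediction

Let $V_{\rm NTK}=V(1,2,\dots,\ell)$, and let $\rho_0=\tau(\Theta_{\rm NTK}+\tau)^{-1}h$ be the residual of the NTK regressor. We identify $\rho\in L^2(\mu)$ with the signed measure $\rho\,d\mu$.

**Corollary 1.** *Suppose Assumption 1 holds.*

1. *We have $V^*\ge V_{\rm NTK}$, with equality if and only if*
$$\sum_{j=3}^\ell j(j-2)\,\gamma_j(\rho_0)^2\le\gamma_1(\rho_0)^2.\tag{6}$$
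2. *If $N_S=o(D^3)$, then Theorem 2 holds with the kernel $\bar K_1+2\bar K_2$ for every target task. If $N_S=o(D^2)$, it holds with $\bar K_1$.*

The proof is in Appendix A.6. Below $D^3$ source samples, the NTK hypothesis of Chung et al. (2025) is thus correct, although the source is not linear in the prompt. At every polynomial sample size, no method of prompt training can asymptotically improve on the NTK value of (2).

The proof of Theorem 2 also shows how to find a good prompt: it suffices to nearly maximize $|F_\rho|$, where $\rho=h-f_{w^*}$. For $N_S=o(D^3)$, Theorem 1 allows us to delete all degrees above two. This leaves a quadratic problem on the sphere, which is solvable in polynomial time.

### 4.2 Effectiveness of the Source Model

Let $V^\circ$ be the value of $V^*$ when each $\bar K_j$ is replaced by $K_j$. It corresponds to a source that has learned degrees $1,\dots,\ell$ perfectly. Let $\rho^*$ and $\rho^\circ$ be the residuals of the regressors attaining $V^*$ and $V^\circ$. Define

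$$\mathcal E(\rho)=\sum_{j=1}^\ell\iint(K_j-\bar K_j)\,d\rho\,d\rho.$$

By Proposition 1, this is asymptotically the mean squared error of the source in those degrees, after integrating the contents against $\rho$. For $\|\rho\|_{L^2(\mu)}\le1$, it is at most the excess risk $\mathbb E\int(f_S-f_*)^2(x,p)\,d\mu(x)$, up to $o(1)$.

**Corollary 2.** *Suppose Assumption 1 holds. For every target task:*

1. *$V^*$ is nondecreasing in each source risk $R_i$. Adding source samples or lowering the label noise $\sigma$ never increases $V^*$.*
2. *The loss caused by an imperfect source satisfies*
$$\mathcal E(\rho^\circ)\le\tau(V^*-V^\circ)\le\ell^2\,\mathcal E(\rho^*).$$

The proof is in Appendix A.7. It confirms the link between source and target performance, but $\lambda_{\min}[K_S]$ is not the governing quantity. By interlacing, adding source samples can only lower that eigenvalue, while it can only improve $V^*$.

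**Discussion of the Assumptions.** The target labels are chosen independently of the source task, so the result explains transfer between unrelated tasks. The two domains interact through the cross kernels $K_j(X_T,X_S)$. When the ridge dominates, $\bar K_1(X_T,X_T)$ is close to $K_1(X_T,X_S)\operatorname{diag}(DR_i)^{-1}K_1(X_S,X_T)$. This is a risk-weighted form of the similarity matrix proposed by Chung et al. (2025).

Some assumption on the source task is necessary: all-zero labels give a perfect source that cannot be reprogrammed. We do not treat fully connected input layers, vector outputs, frames that depend on the contents, or $\tau=0$. We also make no claim that gradient descent finds the optimum.

## 5 Worked Examples

**Source Risk vs. Target Risk.** Let $N_S=o(D^2)$, and let $\mu$ be the empirical distribution of the source contents. Suppose all $R_i$ equal $R_S$, as happens when symmetries of the kernel permute the samples' contents transitively. Let $\lambda_k$ be the eigenvalues of $K_1$ on $L^2(\mu)$, and let $h_k$ be the coefficients of $h$ in the eigenbasis. Then $\bar K_1$ has eigenvalues $\lambda_k^2/(\lambda_k+DR_S/N_S)$, so

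$$\|f_T-h\|^2=\sum_kh_k^2\Big(1+\frac{\lambda_k^2}{\tau(\lambda_k+DR_S/N_S)}\Big)^{-2}+o(1).$$

Given these spectral data, source training affects the target through the single number $DR_S/N_S$.

**Failure of the NTK at $D^3$ Samples.** Take a single content, $k=Q_3(\langle p,p'\rangle)$, $h=1$ and $N_S=D^3$. Then $\bar K_3=N_S/(N_S+n_3R_S)$ is bounded away from zero, and the other learned kernels vanish. By Fact 1, the constant $c=\min_{\mathcal W}w_3$ is strictly less than 3. Hence $V^*=\tau/(\tau+c\bar K_3)$ exceeds $V_{\rm NTK}=\tau/(\tau+3\bar K_3)$ by an amount bounded away from zero. The range $N_S=o(D^3)$ in Corollary 1 is therefore sharp.

## 6 Conclusion

Under Assumption 1, we have solved the MR problem for visual prompts at every polynomial source sample size. The optimal target model is a kernel ridge regressor whose kernel is built from what the source has learned, and the source risk measures how much that is. The corresponding problem for fully connected input layers remains open.

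## A Appendix

### A.1 Notation and Tools

Write $N=N_S$. Constants may depend on $\ell,L,\alpha,\sigma,\tau$ and on the auxiliary parameters $J,\beta,\epsilon$, which stay fixed as $D\to\infty$. The symbol $\tilde O$ hides powers of $\log D$. A quantity is *negligible* if it is $O(D^{-m})$ for every $m$.

Besides Gaussian concentration and the Sudakov–Fernique and Efron–Stein inequalities, we use the following results.

- **(T1)** On a product of any number of unit spheres of dimension at least $D-1$, a 1-Lipschitz function is sub-Gaussian about its mean at scale $O(D^{-1/2})$ (Ledoux, 2001).
- **(T2)** A spherical harmonic $Y$ of degree $j$ satisfies $\|Y\|_{L^m}\le(m-1)^{j/2}\|Y\|_{L^2}$ for $m\ge2$ (Beckner, 1992).
- **(T3)** Suppose independent positive semi-definite $n\times n$ matrices have norm at most $1/m$ and means summing to $I$. Then their sum dominates $I/2$ with probability at least $1-ne^{-m/8}$ (Tropp, 2012).
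- **(T4)** If the increment variances of two centered Gaussian vectors in $\mathbb R^n$ differ by at most $\delta$, their expected maxima differ by at most $\sqrt{\delta\log n}$ (Chatterjee, 2005).
- **(T5)** Let $\theta$ be centered Gaussian with covariance at most $I$. Let $v$ be a Hölder map on a subset of $\mathbb S$ or $\mathbb S\times\mathbb S$ with $\|v\|\le\delta$. Dudley's entropy bound gives $\mathbb E\sup|\langle\theta,v\rangle|\le\vartheta(\delta)\sqrt D$. Here $\vartheta$ depends only on the Hölder constants, and $\vartheta(\delta)\to0$ as $\delta\to0$.

Laplace's formula states that $Q_j(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,s)^j$, where $s$ is a coordinate of a uniform unit vector in $\mathbb R^{D-1}$. Thus $Q_j(t)\to t^j$ uniformly in $t$ for each $j$, and

$$\sup_{j>J}|Q_j(t)|\le\mathbb E\big(t^2+(1-t^2)s^2\big)^{J/2}.\tag{7}$$

By (3), we may take $\phi(x,p)=\bigoplus_j\varphi_j(x)\otimes\psi_j(p)$. Here $\varphi_j$ is a feature map for $K_j$, and $\psi_j(p)\in\mathbb R^{n_j}$ is a unit vector of harmonics with $\langle\psi_j(p),\psi_j(p')\rangle=Q_j(\langle p,p'\rangle)$. The map $\psi_j$ is $j$-Lipschitz, with $\psi_0=1$ and $\psi_1(p)=p$. Different degrees are orthogonal, and $\mathbb E\,\psi_j\psi_j^\top=I/n_j$.

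Fix $\rho$ of total variation at most one. Put $u_j=\int\varphi_j\,d\rho$ and $u(p)=\bigoplus_ju_j\otimes\psi_j(p)$. To delete degree $j$, set $u_j=0$. In all cases $\|u(p)\|\le1$ and $u$ is $(L,\alpha)$-Hölder. Only the vectors $u_j$ and $\varphi_j(x_i)$ matter, so we may take them in $\mathbb R^{N+1}$.

Let $\Phi$ have rows $\phi_i=\phi(z_i)$, and put $\hat\theta=\Phi^\top(K_S+\sigma I)^{-1}Y_S$. Then $F_\rho(p)=\langle\hat\theta,u(p)\rangle/\sqrt D$. Given the frames, $\hat\theta$ is centered Gaussian with covariance $\Phi^\top(K_S+\sigma I)^{-1}\Phi\preceq I$.

### A.2 Truncation and Hybrid Models

**Truncation.** Fix $J>3\ell$. At $t=1-1/J$, the right side of (7) is below $1/2$ for large $D$. For two frames with this inner product,

$$\sum_{j>J}K_j(x,x)\le2\sum_jK_j(x,x)(1-Q_j(t))=\|\phi(x,p)-\phi(x,p')\|^2\le L^2(2/J)^\alpha.$$

By (T5), deleting the degrees above $J$ from $u$ changes $\mathbb E[\max F_\rho\mid\text{frames}]$ by an amount that tends to zero as $J\to\infty$.

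Outside an event of negligible probability, $|\langle p_i,p_k\rangle|\le D^{-1/3}$ for all $i\ne k$. By (7), the degrees above $J$ then contribute $O(D^{-J/3})=o(1/N)$ to each off-diagonal entry of $K_S$. Therefore, in the positive semi-definite order,

$$K_S+\sigma I=(1\pm o(1))\big(K_S^{\le J}+\operatorname{diag}(\sigma_i)\big),\qquad\sigma_i=\sigma+\sum_{j>J}K_j(x_i,x_i).$$

The *truncated model* keeps the features of degree at most $J$ and uses the noise variances $\sigma_i$. Passing to it changes each of the following by a factor $1\pm o(1)$:

- the conditional covariance of $\hat\theta^{\le J}$, and hence the conditional expected maximum, by Sudakov–Fernique;
- the risks $R_i=\mathbb E\big[1/((K_S+\sigma I)^{-1})_{ii}\big]$, and hence each $\gamma_j(\rho)^2$.

We work in the truncated model until the end of Appendix A.4.

**Hybrid models.** We now have $y_i=\langle\theta,\phi_i\rangle+\sqrt{\sigma_i}\,\varepsilon_i$ with $\theta$ standard Gaussian, and $\hat\theta$ is the posterior mean.

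Call such a sample *type 0*. A sample of *type 1* is obtained by replacing $\psi_j(p_i)$, for $2\le j\le J$, with independent uniform unit vectors in $\mathbb R^{n_j}$ before generating the label. Both types have the same mean feature and the same second moment,

$$\Sigma_i=\mathbb E\,\phi_i\phi_i^\top=\bigoplus_{j\le J}\varphi_j(x_i)\varphi_j(x_i)^\top\otimes I/n_j\preceq I.$$

For both types, $\phi_i$ is an $O(1)$-Lipschitz function on a product of spheres, so (T1) applies. By (T2), linear functionals of $\phi_i$ satisfy $\|\cdot\|_{L^m}\le O(m^{J/2})\|\cdot\|_{L^2}$.

Under $\mathbb E_t$, each sample is independently of type 1 with probability $t$. Let $\mathbb E_i^e$ average over sample $i$ with type $e$, given the features and labels of all other samples. For any integrable statistic $\Psi$,

$$\frac d{dt}\mathbb E_t\Psi=\sum_i\mathbb E_t\big[\mathbb E_i^1\Psi-\mathbb E_i^0\Psi\big].\tag{8}$$

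Let $C=(I+\sum_i\phi_i\phi_i^\top/\sigma_i)^{-1}$, so that $\hat\theta$ has covariance $I-C$ given the features. Let $C_i$ and $\hat\theta_i$ be the versions without sample $i$. Put $r_i=\sigma_i+\phi_i^\top C_i\phi_i\in[\sigma,\sigma+1]$, so that $R_i=\mathbb E_0r_i$. Gaussian conditioning gives

$$C=C_i-\frac{C_i\phi_i\phi_i^\top C_i}{r_i},\qquad\frac{C\phi_i}{\sigma_i}=\frac{C_i\phi_i}{r_i},\qquad\hat\theta=\hat\theta_i+\eta_iC_i\phi_i.\tag{9}$$

Here $\eta_i\sim\mathcal N(0,1/r_i)$ given all features and all other labels. For every vector $u$ with $\|u\|\le1$,

$$\sum_i(u^\top C\phi_i)^2/\sigma_i=u^\top(C-C^2)u\le1.\tag{10}$$

Finally, put $\bar r_i=\sigma_i+\operatorname{tr}(C_i\Sigma_i)$. By (T1), $r_i-\bar r_i$ is centered and sub-Gaussian at scale $O(D^{-1/2})$ under both $\mathbb E_i^0$ and $\mathbb E_i^1$.

**Lemma 1.** *Let $q_i(u)=u^\top C_i\Sigma_iC_iu$.*

1. *For $t\in\{0,1\}$ and fixed $\|u\|\le1$, both $u^\top Cu$ and $r_i$ have variance $O(1/D)$.*
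2. *For all $t$, $\mathbb E_t\sup_{\|u\|\le1}\sum_iq_i(u)=O(\log D)$.*
3. *For fixed $\|u\|\le1$, $|\mathbb E_1u^\top Cu-\mathbb E_0u^\top Cu|=\tilde O(D^{-1/2})$.*

*Proof.* (1) The gradient of $u^\top Cu$ in $\phi_k$ is $-2(u^\top C\phi_k)Cu/\sigma_k$. By (10), the squared norms of these gradients sum to at most $4/\sigma$. The same bound holds for $r_i$ in the variables $\phi_k$ with $k\ne i$, and its gradient in $\phi_i$ has norm at most 2. Now apply (T1).

(2) Let $\Sigma=\sum_i\Sigma_i$ and $T=(mI+\Sigma)^{-1/2}$. Apply (T3) to the matrices $T\phi_i\phi_i^\top T$ together with $m$ copies of $T^2$. The dimension is polynomial in $D$. So for a suitable integer $m=O(\log D)$, with probability at least $1-D^{-\ell}$,

$$\Sigma\preceq2\Big(mI+\sum_i\phi_i\phi_i^\top\Big)\preceq O(\log D)\,C^{-1}.$$

By (9), $C_iu=Cu+C_i\phi_i(u^\top C\phi_i)/\sigma_i$. Hence

$$q_i(u)\le2u^\top C\Sigma_iCu+2(u^\top C\phi_i)^2/\sigma_i^2.$$

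On the event above, these terms sum to $O(\log D)$, using (10). Off it, $\sum_iq_i(u)\le N$.

(3) We have $u^\top Cu=u^\top C_iu-(u^\top C_i\phi_i)^2/r_i$. For either type, Cauchy–Schwarz and the moment comparison give

$$\mathbb E_i^e\frac{(u^\top C_i\phi_i)^2}{r_i}=\frac{q_i(u)}{\bar r_i}+O(D^{-1/2})\,q_i(u).$$

The leading terms cancel in (8), and part 2 bounds the rest. ∎

### A.3 Proposition 1 and Its Proof

Fix $1\le j\le J$. Let $u=u_j\otimes e_a$, where $e_a$ is a coordinate vector of $\mathbb R^{n_j}$ chosen uniformly at random. Expectations in this subsection include the average over $a$. We show that

$$\mathbb E_0\,u^\top(I-C)u=\gamma_j(\rho)^2+O(D^{-1/2}).\tag{11}$$

Let $M=I+\sum_i\Sigma_i/R_i$. On degree $j$ it acts as $M_j\otimes I$, and the Woodbury identity gives $u^\top(I-M^{-1})u=\gamma_j(\rho)^2$. Put $v=M^{-1}u$ and $c_i=u^\top C\phi_i/\sigma_i$. Then

$$u^\top(M^{-1}-C)u=u^\top C(C^{-1}-M)v=\sum_i\Big[c_i\,\phi_i^\top v-\frac{u^\top C\Sigma_iv}{R_i}\Big].$$

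By (9), $u^\top C=u^\top C_i-c_i\phi_i^\top C_i$. By independence of $C_i$ and $\phi_i$, we have $\mathbb E_0\,u^\top C_i\Sigma_iv=\mathbb E_0\,r_ic_i\,\phi_i^\top v$. Therefore

$$\mathbb E_0\,u^\top(M^{-1}-C)u=\mathbb E_0\sum_ic_i\Big[\Big(1-\frac{r_i}{R_i}\Big)\phi_i^\top v+\frac{\phi_i^\top C_i\Sigma_iv}{R_i}\Big].$$

The number $m_i=v^\top\Sigma_iv$ does not depend on $a$, and $\sum_im_i\le(1+\sigma)v^\top Mv\le1+\sigma$. Since $\psi_j$ is a unit vector, the average of $(\phi_i^\top v)^2$ over $a$ is exactly $m_i$. Also $\|\Sigma_iv\|^2\le m_i/n_j$.

By Lemma 1(1), the $i$-th bracket thus has second moment $O(m_i/D)$. By (10), $\sum_ic_i^2\le1/\sigma$. Cauchy–Schwarz now proves (11).

Averaging over $e_a$ is the same as averaging over $\psi_j(p)$, because their second moments agree. Proposition 1 follows by taking $\rho=(\delta_x\pm\delta_{x'})/2$, polarizing, and undoing the truncation. ∎

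### A.4 Theorem 1 and Its Proof

For a probability measure $\nu$ on a finite set, write $\nu(f)$ for the mean of $f$. Write $\nu_A$ for the probability measure proportional to $e^A\nu$.

**Lemma 2.** *Suppose $|B|\le\delta\le1/2$, and put $m=\nu(A^2+B^2)+\nu_A(A^2+B^2)$. With an absolute implied constant,*

$$\log\nu(e^{A+B})=\log\nu(e^A)+\nu(B)+\operatorname{Cov}_\nu(A,B)+\tfrac12\operatorname{Var}_\nu(B)+O(\delta m).$$

*Proof.* The difference of the two logarithms is $\log\nu_A(e^B)$. If $m\ge1$, this difference and the other three terms are each at most $\delta m$ in absolute value.

Suppose $m<1$. Convexity gives $\nu(A)\le\log\nu(e^A)\le\nu_A(A)$, so $\nu(e^A)\in[e^{-1},e]$. Hence $U=(A^2+B^2)(1+e^A)$ satisfies $\nu(U)=O(m)$. Pointwise,

$$e^A=1+A+O(U),\qquad e^A(e^B-1)=B+AB+\tfrac12B^2+O(\delta U).$$

The first expansion gives $1/\nu(e^A)=1-\nu(A)+O(m)$. We also have $|\nu(B)|\le\min(\delta,\sqrt m)$ and $|\nu(AB)|+\nu(B^2)\le2\delta\sqrt m$. Multiplying,

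$$y:=\nu_A(e^B)-1=\nu(B)+\operatorname{Cov}_\nu(A,B)+\tfrac12\nu(B^2)+O(\delta m).$$

In particular $y=\nu(B)+O(\delta\sqrt m)$, so $\log(1+y)=y-\frac12\nu(B)^2+O(\delta m)$. ∎

*Proof of Theorem 1.* Given the frames, $\max F_\rho$ has bounded mean by (T5) and is sub-Gaussian at scale $D^{-1/2}$. Also $-F_\rho$ has the same conditional law as $F_\rho$. By (4) and Appendix A.2, it suffices to show for each fixed $J$ that, under $\mathbb E_0$,

$$Z^*-\mathsf G\big(\gamma_1(\rho),\dots,\gamma_\ell(\rho)\big)\to0\ \text{ in probability},\qquad Z^*=\mathbb E[\max F_\rho\mid\text{features}].\tag{12}$$

**Step 1: the model of type 1 is a spin glass.** Write

$$\langle\hat\theta,u(p)\rangle=g_0+\sum_{j=1}^J\langle g_j,\psi_j(p)\rangle,\qquad g_j\in\mathbb R^{n_j}.$$

Given the features, each $g_j$ is centered Gaussian with covariance at most $I$. So $g_0$ is of order one, and $\|g_j\|^2/n_j$ has conditional variance at most $2/n_j$. Its conditional mean is the average over $a$ of the quadratic form in (11). By (11) and Lemma 1(1, 3), we get $\|g_j\|^2/n_j-\gamma_j(\rho)^2\to0$ in $L^2$ at $t=1$.

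At $t=1$, the law of the data is invariant under separate orthogonal transformations of the spaces $\mathbb R^{n_j}$, $j\ge1$. Hence $(g_j)_{j\ge1}$ has the law of $(\|g_j\|G_j/\|G_j\|)_{j\ge1}$, where the $G_j$ are fresh independent standard Gaussian vectors.

Since $\max_p|\langle G_j,\psi_j(p)\rangle|$ has $L^2$ norm $O(\sqrt D)$, we may replace $g_j$ by $\gamma_j(\rho)G_j$ at a cost $o(1)$ in $\mathbb E_1Z^*$. By (5), we may also drop the degrees $j>\ell$.

The remaining Gaussian field has covariance $\sum_{j\le\ell}\gamma_j^2Q_j(\langle p,p'\rangle)$. Restrict it to an $\epsilon$-net using (T5), and replace $Q_j(t)$ by $t^j$ using (T4). Letting $\epsilon\to0$ after $D\to\infty$, Fact 1 gives

$$\mathbb E_1Z^*=\mathsf G(\gamma(\rho))+o(1).\tag{13}$$

The convergence is uniform, because the normalized expected maxima are uniformly Lipschitz in $\gamma\in[0,1]^\ell$.

**Step 2: smoothing and concentration.** Let $\mathcal P$ be an $\epsilon$-net of $\mathbb S$ with at most $(3/\epsilon)^D$ points. Fix $\beta>0$ and put

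$$Z=\mathbb E\Big[\log\sum_{p\in\mathcal P}e^{\beta\sqrt D\langle\hat\theta,u(p)\rangle}\ \Big|\ \text{features}\Big].$$

By (T5), $|Z/(\beta D)-Z^*|\le\vartheta(L\epsilon^\alpha)+\beta^{-1}\log(3/\epsilon)$. This is arbitrarily small for suitable $\epsilon$ and $\beta$. So (12) follows from (13) once we show that

$$\operatorname{Var}_0(Z)=o(D^2),\qquad|\mathbb E_1Z-\mathbb E_0Z|=o(D).\tag{14}$$

Let $\pi$ be the probability measure on $\mathcal P$ proportional to $e^{\beta\sqrt D\langle\hat\theta,u(p)\rangle}$. Define $\pi_i$ and $Z_i$ in the same way from $\hat\theta_i$. Put

$$X_i(p)=\beta\sqrt D\,u(p)^\top C_i\phi_i,\qquad\Psi_i=\log\pi_i(e^{\eta_iX_i})-\eta_i\pi_i(X_i).$$

By Jensen's inequality, $0\le\Psi_i\le2\beta\sqrt D|\eta_i|$. By (9), $\pi$ is proportional to $e^{\eta_iX_i}\pi_i$, and

$$\Delta_i:=Z-Z_i=\mathbb E[\Psi_i\mid\text{features}]\in[0,O(\sqrt D)].$$

Convexity gives $\log\pi_i(e^{\eta_iX_i})\le\eta_i\pi(X_i)$. Gaussian integration by parts in $\eta_i$ then gives $\Delta_i\le\mathbb E[\pi(X_i^2)\mid\text{features}]/r_i$. By (9) and (10), $\sum_iX_i(p)^2=O(D)$ for every $p$. Hence, for all features,

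$$\sum_i\Delta_i=O(D).\tag{15}$$

The Efron–Stein inequality yields $\operatorname{Var}_0(Z)\le\mathbb E_0\sum_i\Delta_i^2=O(D^{3/2})$.

**Step 3: replacing one sample.** Write $\pi(q_i)$ for the $\pi$-mean of $p\mapsto q_i(u(p))$. We claim that, for each $e\in\{0,1\}$,

$$|\mathbb E_i^1\Psi_i-\mathbb E_i^0\Psi_i|\le\tilde O(D^{-1/2})\,\mathbb E_i^e\big[\Psi_i+D\,\pi(q_i)\big]+\text{negligible}.\tag{16}$$

Condition on the other samples. All estimates below are uniform in them.

*(a) Making $\eta_i$ independent of $\phi_i$.* Replace the conditional law $\mathcal N(0,1/r_i)$ of $\eta_i$ by $\mathcal N(0,1/\bar r_i)$. Consider the event that $|\eta_i|\le\log D$ and $|r_i-\bar r_i|\le D^{-1/2}\log D$. Its complement has negligible probability under both laws. On the event, the ratio of the two densities is $1+\tilde O(D^{-1/2})$.

The variables $\Psi_i$ and $\pi(q_i)$ are nonnegative, and are bounded by $2\beta\sqrt D|\eta_i|$ and $1$ respectively. Their means therefore change by a factor $1+\tilde O(D^{-1/2})$ and a negligible term. It thus suffices to bound the left side of (16), under the new law, by $\tilde O(D^{1/2})\mathbb E_i^e\pi(q_i)$ plus a negligible term. We do this for each fixed value $\eta$ of $\eta_i$ with $|\eta|\le\log D$. Larger values contribute negligibly.

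*(b) Splitting by degree.* Write $\eta X_i=A_0+A+B$, according to the degrees $0$, $1$ and $\ge2$ of $\phi_i$. The function $A_0$ is deterministic. Let $\nu$ be proportional to $e^{A_0}\pi_i$, so that $\pi=\nu_{A+B}$. The only part of $\Psi_i$ whose mean depends on the type is $\log\nu(e^{A+B})$.

The process $A$ is symmetric and has the same law for both types. The pair $(A,B)$ is centered and has the same covariance for both types. Put $\omega(p)=\mathbb EA(p)^2+\mathbb EB(p)^2$. The form of $\Sigma_i$ gives

$$\omega(p)\le\tilde O(D)\,q_i(u(p)),\qquad\omega(p)=\tilde O(1),\qquad\mathbb EB(p)^2\le\eta^2\beta^2D/n_2=\tilde O(1/D).\tag{17}$$

*(c) Clipping.* Let $\kappa=(\log D)^{2J}$. Clip $A(p)$ and $B(p)$ symmetrically at $\kappa$ times their standard deviations. By the moment comparison, clipping occurs at a given $p$ with probability at most $\exp(-c\log^4D)$. By (T1), $\mathbb E\,e^{4|A(p)|+4|B(p)|}\le\exp(O(\log^2D))$.

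Clipping therefore changes $\nu(e^{A+B})$ and $\nu(\omega e^{A+B})$ by at most $\exp(-c'\log^4D)$ in $L^2$. By Jensen's inequality, $1/\nu(e^{A+B})$ has $L^2$ norm at most $\exp(O(\log^2D))$, both before and after clipping. By Cauchy–Schwarz, the means of $\log\nu(e^{A+B})$ and $\nu_{A+B}(\omega)$ change negligibly. So do the first and second moments of $(A,B)$.

From now on, $A$ and $B$ are clipped. Then $A$ is still symmetric, $A^2+B^2\le\kappa^2\omega$, and $|B|\le\delta=\tilde O(D^{-1/2})$.

*(d) Expansion.* Apply Lemma 2. Each explicit term has the same mean for both types, up to a negligible error. The two means of $\log\nu(e^{A+B})$ therefore differ by at most

$$\tilde O(D^{-1/2})\big(\nu(\omega)+\mathbb E\,\nu_A(\omega)\big)+\text{negligible}.$$

We next bound $\nu(\omega)$ by the second term. By symmetry, $\nu(\omega A)\ge0$ with probability at least $1/2$. On this event $\nu(\omega e^A)\ge\nu(\omega(1+A))\ge\nu(\omega)$, and there are two cases.

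- If $\log\nu(e^A)\le1$, then $\nu_A(\omega)\ge\nu(\omega)/3$.
- Otherwise $\nu_A(A)\ge\log\nu(e^A)>1$. Then $\nu_A(\omega)\ge\kappa^{-2}$, while $\nu(\omega)=\tilde O(1)$ by (17).

Hence $\nu(\omega)\le\tilde O(1)\,\mathbb E\,\nu_A(\omega)$.

Finally, $\nu_A(\omega)\le\exp(2\delta)\,\nu_{A+B}(\omega)$ for either type. Undoing the clipping and using (17) gives $\mathbb E\,\nu_A(\omega)\le\tilde O(D)\,\mathbb E_i^e\pi(q_i)$, up to a negligible term. This proves (16).

**Step 4: summing over samples.** Since (16) holds for both values of $e$, it holds for their mixture. By (8),

$$\Big|\frac d{dt}\mathbb E_tZ\Big|\le\tilde O(D^{-1/2})\,\mathbb E_t\Big[\sum_i\Delta_i+D\,\pi\Big(\sum_iq_i\Big)\Big]+\text{negligible}=\tilde O(D^{1/2}).$$

Here we used (15), Lemma 1(2), the bound $N\le D^\ell$, and the fact that $\pi$ is the same measure for every $i$. Integrating over $t$ proves (14), and hence the theorem. ∎

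### A.5 Theorem 2 and Its Proof

We identify the optimizer by perturbing the maximum, an idea used for spin glasses by Auffinger and Chen (2018). First,

$$V(w)=\max_{\rho\in L^2(\mu)}\Big\{2\langle\rho,h\rangle-\|\rho\|^2-\frac{\langle\rho,\Theta_w\rho\rangle}\tau\Big\},\tag{18}$$

and the maximum is attained at $\tau(\Theta_w+\tau)^{-1}h$. Put $\Theta=\Theta_{w^*}$, $f^*=f_{w^*}$, $\rho=\tau(\Theta+\tau)^{-1}h$ and $s^2=\langle\rho,\Theta\rho\rangle$. Then

$$\|\rho\|\le1,\qquad f^*=\Theta\rho/\tau,\qquad h=f^*+\rho,\qquad V^*=\|\rho\|^2+s^2/\tau.$$

The pair $(w^*,\rho)$ maximizes the expression in (18) jointly. Hence $w^*$ minimizes $\langle\rho,\Theta_w\rho\rangle$ over $\mathcal W$, and Theorem 1 gives

$$\max_pF_\rho(p)^2=s^2+o(1).\tag{19}$$

Write $F_x=F_{\delta_x}$, so that $f_T(x)=bF_x(p)$. Expanding the squares gives, for all $(b,p)$,

$$\mathcal L(b,p)-V^*=\|f_T-f^*\|^2+\tau\Big(b-\frac{F_\rho(p)}\tau\Big)^2+\frac{s^2-F_\rho(p)^2}\tau.\tag{20}$$

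Let $p$ be any random prompt with $F_\rho(p)^2=s^2+o(1)$. Fix $\epsilon\in(0,1)$. Apply Theorem 1 to $(\rho\pm\epsilon\delta_x)/2$, and bound the minimum over $w$ by its value at $w^*$. Since $\Theta(x,x)\le\ell^2$,

$$\big(F_\rho(p)\pm\epsilon F_x(p)\big)^2\le s^2\pm2\epsilon\tau f^*(x)+\epsilon^2\ell^2+o(1).$$

Expanding the left side for both signs gives $|F_\rho(p)F_x(p)-\tau f^*(x)|\le\epsilon\ell^2/2+o(1)$. As $\epsilon$ is arbitrary,

$$F_\rho(p)F_x(p)/\tau=f^*(x)+o(1),\tag{21}$$

where the moments of the error tend to zero uniformly in $x$.

Now choose $p$ to maximize $F_\rho^2$, and put $b=F_\rho(p)/\tau$. By (19), (21) and Fubini's theorem, each term on the right of (20) is $o(1)$. Thus $\min\mathcal L\le V^*+o(1)$.

Next let $(b,p)$ be a global minimizer. The first two terms in (20) are nonnegative, and the third is at least $-o(1)$ by (19). Their sum is at most $o(1)$, so each of them is $o(1)$. This proves the first claim.

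It also shows that (21) applies to the optimal prompt and that $b=F_\rho(p)/\tau+o(1)$. All moments of $\max_p|F_x(p)|$ are bounded uniformly in $x$. Hence $f_T(x)=bF_x(p)=f^*(x)+o(1)$, which is the second claim. ∎

### A.6 Corollary 1 and Its Proof

(1) The inequality holds because $(1,2,\dots,\ell)\in\mathcal W$. By (4) and (18),

$$V^*=\max_\rho\mathcal D(\rho),\qquad\mathcal D(\rho)=2\langle\rho,h\rangle-\|\rho\|^2-\mathsf G(\gamma(\rho))^2/\tau.\tag{22}$$

The function $\mathsf G$ is convex, being a limit of expected maxima of linear functions. By (4) it is nondecreasing in each $\gamma_j\ge0$. Each $\gamma_j(\cdot)$ is a seminorm, so $\mathcal D$ is concave.

Let $\mathcal D_0\le\mathcal D$ be the quadratic function in (18) for $\Theta_{\rm NTK}$. Its maximizer is $\rho_0$. For the mixture $\gamma(\rho_0)$, condition (6) reads $\xi''(1)\le\xi'(1)$. By Fact 1, it is equivalent to $\mathcal D(\rho_0)=\mathcal D_0(\rho_0)$.

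If (6) fails, then $V^*\ge\mathcal D(\rho_0)>V_{\rm NTK}$. If it holds, concavity gives, for every $g$ and every $t>0$,

$$\mathcal D(\rho_0+g)-\mathcal D(\rho_0)\le\frac{\mathcal D(\rho_0)-\mathcal D(\rho_0-tg)}t\le\frac{\mathcal D_0(\rho_0)-\mathcal D_0(\rho_0-tg)}t=O(t).$$

Letting $t\to0$ shows that $\rho_0$ maximizes $\mathcal D$. Hence $V^*=V_{\rm NTK}$.

(2) By (5), $\gamma_j(\rho)=o(1)$ for $j\ge3$. Every $w\in\mathcal W$ has $w_1\ge1$, and $w_2=2\int\zeta\int\zeta^{-1}\ge2$ by Cauchy–Schwarz. The right side of Theorem 1 is therefore $\gamma_1(\rho)^2+2\gamma_2(\rho)^2+o(1)$. The proof of Theorem 2 then applies with the single kernel $\bar K_1+2\bar K_2$. If $N_S=o(D^2)$, then also $\gamma_2(\rho)=o(1)$. ∎

### A.7 Corollary 2 and Its Proof

(1) By the Woodbury identity,

$$\bar K_j(x,x')=\varphi_j(x)^\top(I-M_j^{-1})\varphi_j(x'),\qquad M_j=I+\sum_i\frac{\varphi_j(x_i)\varphi_j(x_i)^\top}{n_jR_i}.$$

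Thus $\bar K_j$ increases in the positive semi-definite order when some $R_i$ decreases or a term is added to the sum. Each $V(w)$ then decreases or stays the same.

The risk $R_i$ equals $\sigma$ plus the expected posterior variance of $f_*(z_i)$ given the other samples. It cannot increase when samples are added or $\sigma$ is lowered. This proves part 1.

(2) Define $\mathcal D^\circ$ as in (22), with $K_j$ in place of $\bar K_j$. Since $K_j\succeq\bar K_j$ and $\mathcal W\subset[1,\ell^2]^\ell$, Eq. (4) gives

$$\mathcal E(\rho)\le\tau\big(\mathcal D(\rho)-\mathcal D^\circ(\rho)\big)\le\ell^2\mathcal E(\rho).$$

The residuals $\rho^*$ and $\rho^\circ$ maximize $\mathcal D$ and $\mathcal D^\circ$ respectively. Hence

$$\mathcal D(\rho^\circ)-\mathcal D^\circ(\rho^\circ)\le V^*-V^\circ\le\mathcal D(\rho^*)-\mathcal D^\circ(\rho^*).$$

Combining the last two displays proves part 2. ∎
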